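\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\rank}{rank}

\title{\Large From Prony to ESPIRA: A Short Proof of Termination for Exact Data
and of the Hankel--Loewner Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
We give a short proof of the theorems of Derevianko, Plonka and Petz on the ESPIRA
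method. Given $2N$ exact samples of an exponential sum with $M<N$ terms, the AAA
iteration in ESPIRA stops in exact arithmetic at step $M+1$, where a singular value
test is used if some knots are $2N$-th roots of unity. Its Loewner matrices are
Hankel matrices of the samples, written in Lagrange bases. We obtain both facts by
viewing the samples as moments at the unknown knots and, at the same time, as moments
at the roots of unity. It follows that the unreduced denominator found by AAA is the
Prony polynomial, up to a constant. One argument covers all positions of the knots,
and it needs only Fourier inversion and Lagrange interpolation.\\[1ex]
\textbf{Keywords:} exponential sums, Prony polynomial, ESPIRA, AAA algorithm,
Loewner matrices, Hankel matrices.\\
\textbf{AMS classification:} 41A20, 15B05, 65D15, 94A12.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{sum}
f(t)=\sum_{j=1}^{M}\gamma_j\,z_j^{t}
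\end{equation}
be an exponential sum with $M\ge1$ terms, coefficients $\gamma_j\in\cc\setminus\{0\}$
and pairwise distinct knots $z_j\in\cc\setminus\{0\}$. Its parameters are to be found
from the $n\coloneqq 2N$ samples $f_m\coloneqq f(m)$,
$m\in I\coloneqq\{0,\ldots,n-1\}$. Prony's method does this by computing the polynomial
\begin{equation}\label{prony}
p(z)\coloneqq\prod_{j=1}^{M}(z-z_j)
\end{equation}
from the kernel of a Hankel matrix of samples.

The ESPIRA method of Derevianko, Plonka and Petz \cite{DPP} starts instead from the
discrete Fourier transform (DFT). With $\omega\coloneqq\mathrm{e}^{-2\pi\mathrm{i}/n}$, put
\begin{equation}\label{data}
x_k\coloneqq\omega^{-k},\qquad
\hat f_k\coloneqq\sum_{m\in I}f_m\,\omega^{km},\qquad
g_k\coloneqq\omega^{k}\hat f_k,\qquad k\in I.
\end{equation}
We call $\{x_k:k\in I\}$ the \emph{grid}. ESPIRA applies the AAA algorithm \cite{NST}
for rational approximation to the pairs $(x_k,g_k)$. Its justification in \cite{DPP}
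has two parts. The \emph{termination theorem} says that, for exact data and $M<N$, the
iteration ends at step $M+1$ with the correct rational function. This is Theorem~3.3
of \cite{DPP} if no knot lies on the grid, and Theorem~3.5, with a modified stopping
test, otherwise. The \emph{factorization theorem}, Theorems~4.1 and~4.2 of \cite{DPP},
expresses the Loewner matrices of the iteration through Hankel matrices of the samples,
and so identifies ESPIRA as a matrix pencil method.

For knots off the grid, termination is proved in \cite{DPP} by a factorization into
Cauchy matrices, the regularity of their square submatrices, and the uniqueness of
rational interpolants. Knots on the grid require a second, longer proof. There the rank
of the Loewner matrix is taken from the factorization theorem, which rests on a
Vandermonde decomposition, partial fractions and a limit. The matrix is then split into
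a rational part and one rank-one term for each knot on the grid, and finally zero
weights and Froissart doublets are removed. Later work on cosine sums \cite{DPR} and on
multivariate sums \cite[Section~2]{DH} also uses Cauchy factorizations and treats the
exceptional frequencies separately. This suggests two questions.
\begin{itemize}
\item Can the kernel of the Loewner matrix be written down directly, wherever the
knots lie?
\item Can termination and factorization be read off from the same formula?
\end{itemize}

We answer both in the affirmative. By Fourier inversion, the numbers $f_m$ are also
samples of a second exponential sum, whose knots are the grid points. Hence
\begin{equation}\label{idea}
\frac1n\sum_{k\in I}\hat f_k\,u(x_k)=\sum_{j=1}^{M}\gamma_j\,u(z_j)
\end{equation}
for every polynomial $u$ of degree less than $n$. If $u$ is the product of all but two
of the factors $z-x_k$, then the left side has two terms and is an entry of the Loewner
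matrix. The right side then shows that the kernel corresponds to the multiples of $p$.
No difference $z_j-x_k$ occurs in a denominator in \eqref{idea}, so knots on the grid
cause no difficulty, and none of the tools listed in the preceding paragraph is needed.

The individual ingredients are classical. Sums like the left side of \eqref{idea}
underlie Jacobi's solution of the rational interpolation problem \cite{Jacobi}; see
\cite{UB} for a modern account, which includes erroneous data. The correspondence
between Hankel and Loewner matrices is due to Fiedler \cite{Fiedler}, see also
\cite{Vavrin}, and the rank and kernel of Loewner matrices are studied in
\cite{AA,Belevitch}. Barycentric weights are known to be scaled values of the
denominator, with zero weights signalling unattainable points \cite{BM,SW}. For samples
of a rational function, the resulting kernel vector of the Loewner matrix can be found
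in \cite[Section~2.2]{AGP}. Our contribution is the deduction of all four theorems of
\cite{DPP} from \eqref{idea}. The proofs do not rely on any of the cited results.

\textbf{Outline of the paper.}
Section~2 derives \eqref{idea} and evaluates it for two kinds of polynomials.
Section~3 recalls the AAA iteration and proves the termination theorem. Section~4
contains the factorization theorem and its consequence for matrix pencils. Section~5
gives an example that can be checked by hand.

For a nonempty set $T\subseteq I$ and $k\in T$ we write
\[
q_T(z)\coloneqq\prod_{s\in T}(z-x_s),\qquad q_{T,k}(z)\coloneqq\frac{q_T(z)}{z-x_k}.
\]
Thus $q_I(z)=z^n-1$ and $q_I'(x_k)=n/x_k$. The polynomials $q_{T,k}$, $k\in T$, are a
basis of the polynomials of degree less than $|T|$, by Lagrange's formula
\begin{equation}\label{lagrange}
u=\sum_{k\in T}\frac{u(x_k)}{q_T'(x_k)}\,q_{T,k},\qquad \deg u<|T|.
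\end{equation}
In a partition $I=S\cup\Gamma$, both sets are nonempty and carry a fixed order.

\section{Two Representations of the Samples}

\subsection{The Moment Functional}

On the polynomials of degree less than $n$, define a linear functional $\lambda$ by
$\lambda(z^m)\coloneqq f_m$, $m\in I$. Fourier inversion reads
$f_m=\frac1n\sum_{k\in I}\hat f_k\,x_k^m$, and $\hat f_k/n=g_k/q_I'(x_k)$. By linearity,
\begin{equation}\label{gridrule}
\lambda(u)=\sum_{k\in I}g_k\,\frac{u(x_k)}{q_I'(x_k)}.
\end{equation}
This holds for an arbitrary data vector $(f_m)_{m\in I}$. For exact samples of
\eqref{sum}, linearity also gives
\begin{equation}\label{knotrule}
\lambda(u)=\sum_{j=1}^{M}\gamma_j\,u(z_j).
\end{equation}

\subsection{Loewner Entries and DFT Values}

Let $I=S\cup\Gamma$ be a partition, $\ell\in\Gamma$, $k\in S$ and $\nu\in\{0,1\}$. The
polynomial
\[
z^\nu\,q_{\Gamma,\ell}(z)\,q_{S,k}(z)=\frac{z^\nu\,q_I(z)}{(z-x_\ell)(z-x_k)}
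\]
has degree less than $n$ and vanishes on the grid except at $x_\ell$ and $x_k$. Only
two terms of \eqref{gridrule} remain, so that for arbitrary data
\begin{equation}\label{entry}
\lambda\big(z^\nu q_{\Gamma,\ell}\,q_{S,k}\big)
=\frac{x_\ell^\nu\,g_\ell}{x_\ell-x_k}+\frac{x_k^\nu\,g_k}{x_k-x_\ell}.
\end{equation}
These are the entries of the two Loewner matrices used in ESPIRA,
\begin{equation}\label{loewner}
\bL=\bL(0)\coloneqq\Big(\frac{g_\ell-g_k}{x_\ell-x_k}\Big)_{\ell\in\Gamma,\,k\in S},
\qquad
\bL(1)\coloneqq\Big(\frac{\hat f_\ell-\hat f_k}{x_\ell-x_k}\Big)_{\ell\in\Gamma,\,k\in S}.
\end{equation}

Now let the data be exact. Number the knots so that $z_1,\ldots,z_{M_1}$ are those off
the grid, where $0\le M_1\le M$, and put
\begin{equation}\label{r}
f^{(1)}(t)\coloneqq\sum_{j=1}^{M_1}\gamma_j\,z_j^t,\qquad
r(z)\coloneqq\sum_{j=1}^{M_1}\frac{\gamma_j(1-z_j^n)}{z-z_j},\qquad
\Sigma\coloneqq\{k\in I:p(x_k)=0\}.
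\end{equation}
The function $r$ has exactly $M_1$ poles, none on the grid, and is of type
$(M_1-1,M_1)$; for $M_1=0$ this means $r=0$. For $u=q_{I,k}$ only one term of
\eqref{gridrule} remains. Comparison with \eqref{knotrule} gives the rational structure
of the DFT on which \cite{DPP} is based,
\begin{equation}\label{dft}
g_k=\sum_{j=1}^{M}\gamma_j\,q_{I,k}(z_j)=
\begin{cases}
r(x_k), & k\notin\Sigma,\\
r(x_k)+n\gamma_j/z_j, & k\in\Sigma,\ x_k=z_j.
\end{cases}
\end{equation}

\section{ESPIRA for Exact Data}

\subsection{The AAA Iteration}

For a partition $I=S\cup\Gamma$ and weights $\bw=(w_k)_{k\in S}$, define the polynomials
\[
b_{\bw}\coloneqq\sum_{k\in S}w_k\,g_k\,q_{S,k},\qquad
d_{\bw}\coloneqq\sum_{k\in S}w_k\,q_{S,k}.
\]
For $\bw\ne\mathbf 0$, the barycentric approximant of AAA is the rational function
\[
r_{\bw}(z)\coloneqq\sum_{k\in S}\frac{w_k\,g_k}{z-x_k}\bigg/\sum_{k\in S}\frac{w_k}{z-x_k}
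=\frac{b_{\bw}(z)}{d_{\bw}(z)}.
\]
By the definition of $\bL$,
\begin{equation}\label{residual}
q_S(x_\ell)\,(\bL\bw)_\ell=g_\ell\,d_{\bw}(x_\ell)-b_{\bw}(x_\ell),\qquad \ell\in\Gamma.
\end{equation}
Algorithm~\ref{aaa} states the iteration in exact arithmetic. Test (A) is the residual
test of \cite{NST} and \cite[Algorithm~4]{DPP}. Test (B) is the modification for knots
on the grid from \cite[Section~3.4]{DPP}. Positive tolerances are treated in
Remark~\ref{tol}.

\begin{algorithm}[ht]
\caption{AAA iteration in exact arithmetic}\label{aaa}
\small
\textbf{Input:} the pairs $(x_k,g_k)$, $k\in I$, from \eqref{data}.

Start with $S=\emptyset$ and $\Gamma=I$. For $J=1,2,\ldots$:
\begin{enumerate}
\item Move one index from $\Gamma$ to $S$, so that $|S|=J$. (AAA picks an index where
the current approximation error is largest. We allow any choice.)
\item Compute a unit vector $\bw$ that minimizes $\|\bL\bw\|_2$.
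\item Stop if the chosen test holds:\\
(A) $d_{\bw}(x_\ell)\ne0$ and $r_{\bw}(x_\ell)=g_\ell$ for all $\ell\in\Gamma$;\\
(B) the smallest singular value of $\bL$ is zero, that is, $\bL\bw=\mathbf 0$.
\end{enumerate}
\textbf{Output:} $S$, $\bw$ and the rational function $r_{\bw}$.
\end{algorithm}

\subsection{Termination of the Iteration}

The following statement contains Theorems~3.3 and~3.5 of \cite{DPP}.

\begin{theorem}\label{main}
Let $f_m$, $m\in I$, be exact samples of $f$ in \eqref{sum}, where $M<N$, and let
$f^{(1)}$, $r$ and $\Sigma$ be as in \eqref{r}. Then Algorithm~\ref{aaa} with test
\textup{(B)} stops precisely at step $J=M+1$. At this step $\bL$ has rank $M$ and, up
to a common nonzero factor,
\begin{equation}\label{weights}
w_k=\frac{p(x_k)}{q_S'(x_k)}\quad(k\in S),\qquad d_{\bw}=p,\qquad b_{\bw}=p\,r.
\end{equation}
Thus the output is $r_{\bw}=r$, of type $(M_1-1,M_1)$. It satisfies
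$r(x_k)=\omega^k\hat f^{(1)}_k$ for all $k\in I$, and
\begin{equation}\label{sigma}
\Sigma=\{k\in S:w_k=0\}\cup\{\ell\in\Gamma:r(x_\ell)\ne g_\ell\}.
\end{equation}
If $z_j^{2N}\ne1$ for all $j$, then the same holds with test \textup{(A)}, all weights
are nonzero, and $r$ is of type $(M-1,M)$ with $r(x_k)=g_k$ for all $k\in I$.
\end{theorem}

\begin{proof}
1. Let $|S|=J\le M+1$, so that $|\Gamma|\ge M$. By \eqref{entry} and \eqref{knotrule},
\[
(\bL\bw)_\ell=\lambda(q_{\Gamma,\ell}\,d_{\bw})
=\sum_{j=1}^{M}\gamma_j\,q_{\Gamma,\ell}(z_j)\,d_{\bw}(z_j),\qquad \ell\in\Gamma.
\]
Since the $q_{\Gamma,\ell}$ form a basis, $\bL\bw=\mathbf 0$ means that
$\sum_j\gamma_j\,v(z_j)\,d_{\bw}(z_j)=0$ for every polynomial $v$ of degree less than
$|\Gamma|$. The choice $v=p/(z-z_j)$ isolates the $j$-th term and gives
$d_{\bw}(z_j)=0$. Conversely, all these sums are zero if $d_{\bw}$ vanishes at the
knots. Hence
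\begin{equation}\label{kernel}
\bL\bw=\mathbf 0\quad\Longleftrightarrow\quad p\ \text{divides}\ d_{\bw}.
\end{equation}
The linear map $\bw\mapsto d_{\bw}$ is a bijection onto the polynomials of degree less
than $J$. Therefore the kernel is trivial for $J\le M$, and for $J=M+1$ it is spanned
by the vector with $d_{\bw}=p$. So test (B) first holds at step $M+1$, the rank is then
$M$, and \eqref{lagrange} gives the weights in \eqref{weights}.

2. The product $pr$ is a polynomial of degree less than $M$, and \eqref{dft} shows that
$p(x_k)\,g_k=(pr)(x_k)$ for every $k\in I$. By \eqref{lagrange},
\[
b_{\bw}=\sum_{k\in S}\frac{p(x_k)\,g_k}{q_S'(x_k)}\,q_{S,k}=p\,r,
\]
and thus $r_{\bw}=r$. Formula \eqref{dft}, applied to $f^{(1)}$ in place of $f$, reads
$\omega^k\hat f^{(1)}_k=r(x_k)$. Equation \eqref{sigma} follows from the formula for
$w_k$ and from \eqref{dft}.

3. By \eqref{residual}, test (A) implies test (B), so it cannot hold for $J\le M$. If
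no knot lies on the grid, then $M_1=M$ and $p(x_k)\neq0$ for all $k\in I$. Hence at step
$M+1$ no $w_k$ and no $d_{\bw}(x_\ell)$ is zero, while $r(x_k)=g_k$ for all $k\in I$ by
\eqref{dft}. So test (A) holds.
\end{proof}

\begin{remark}\label{tol}
In practice, (A) is replaced by $\max_{\ell\in\Gamma}|r_{\bw}(x_\ell)-g_\ell|<tol$,
with all denominators nonzero, and (B) by $\sigma_{\min}(\bL)<tol$.
Theorem~\ref{main} remains true for all sufficiently small $tol>0$. Indeed, with
$\mathbf C\coloneqq(1/(x_\ell-x_k))_{\ell\in\Gamma,k\in S}$, equations \eqref{kernel}
and \eqref{residual} give for $|S|\le M$ and a unit vector $\bw$
\[
0<\sigma_{\min}(\bL)\le\|\bL\bw\|_2
\le\|\mathbf C\|_2\,\max_{\ell\in\Gamma}|r_{\bw}(x_\ell)-g_\ell|,
\]
where the last inequality applies if the denominators are nonzero. As there are only
finitely many partitions, a small enough tolerance excludes an early stop. The
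threshold has to depend on $f$: for fixed $tol$, a sufficiently small multiple of $f$
passes both tests at the first step.
\end{remark}

\begin{remark}
1. By \eqref{weights}, the zeros of $d_{\bw}$ are all $M$ knots, and the knots on the
grid are exactly the common zeros of $b_{\bw}$ and $d_{\bw}$. The common factor plays
the role of the error locator in Welch--Berlekamp decoding \cite{WB}: it vanishes where
the data differ from $r$.

2. For $z_j=x_k$, formula \eqref{dft} yields $\gamma_j=z_j\,(g_k-r(x_k))/n$. The factor
$z_j$ is missing from the corresponding formula in \cite[Section~3.4]{DPP}. This does
not affect the statements of the theorems there.
\end{remark}

\section{Connection to Hankel Matrices and Matrix Pencils}

\subsection{Factorization of the Loewner Matrices}

For a nonempty set $T\subseteq I$, let $\bQ_T$ be the square matrix whose rows contain
the coefficients of the polynomials $q_{T,k}$, $k\in T$, in order of increasing powers.
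It is invertible by \eqref{lagrange}. For a partition $I=S\cup\Gamma$ and
$\nu\in\{0,1\}$, put
\[
\bH(\nu)\coloneqq(f_{m+s+\nu})_{m,s=0}^{|\Gamma|-1,\,|S|-1}.
\]
The Hankel and the Loewner matrix represent the same bilinear form
$(u,v)\mapsto\lambda(z^\nu uv)$, once in monomial bases and once in Lagrange bases. In
the next theorem, \eqref{fac} with $|S|=M$ is Theorem~4.2 of \cite{DPP}, and
\eqref{fac2} is Theorem~4.1.

\begin{theorem}\label{factor}
For every data vector $(f_m)_{m\in I}\in\cc^{2N}$ and every partition $I=S\cup\Gamma$,
the Loewner matrices \eqref{loewner} satisfy
\begin{equation}\label{fac}
\bL(\nu)=\bQ_\Gamma\,\bH(\nu)\,\bQ_S^{T},\qquad \nu=0,1.
\end{equation}
If the data are exact samples of \eqref{sum} with $M<N$ and if $|S|=M+1$, then the
matrix $\bH\coloneqq(f_{m+s})_{m,s=0}^{2N-M-1,\,M}$ satisfies
\begin{equation}\label{fac2}
\bL=(\bQ_\Gamma,\mathbf 0)\,\bH\,\bQ_S^{T},\qquad \rank\bL=\rank\bH=M,
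\end{equation}
where $(\bQ_\Gamma,\mathbf 0)$ is $\bQ_\Gamma$ with one zero column appended.
\end{theorem}

\begin{proof}
Expand $q_{\Gamma,\ell}$ and $q_{S,k}$ in \eqref{entry} into monomials and use
$\lambda(z^{m+s+\nu})=f_{m+s+\nu}$. This is \eqref{fac}. The matrix $\bH$ is $\bH(0)$
with one further row, which the zero column removes, so the factorization in
\eqref{fac2} follows. By \eqref{kernel} we have $M=\rank\bL\le\rank\bH$. Finally,
$\rank\bH\le M$, because $\bH$ maps the coefficient vector of $p$ to
$(\lambda(z^mp))_{m=0}^{2N-M-1}$, which is zero by \eqref{knotrule}.
\end{proof}

\subsection{The Loewner Pencil}

By \eqref{fac}, the pencils $\zeta\,\bL(0)-\bL(1)$ and $\zeta\,\bH(0)-\bH(1)$ differ by
invertible factors that do not depend on $\zeta$. They therefore have the same rank for
every $\zeta\in\cc$, also for perturbed data. For exact data, the eigenvalues on which
the variant ESPIRA-II of \cite{DPP} is based can be found directly, together with their
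eigenvectors.

\begin{theorem}\label{pencil}
Let the data be exact samples of \eqref{sum} with $M\le N$, and let $|S|=M$. Then
$\zeta\,\bL(0)-\bL(1)$ has a nontrivial kernel if and only if $\zeta$ is a knot. For
$\zeta=z_i$, the kernel is spanned by the vector $\bw$ with $d_{\bw}=p/(z-z_i)$.
\end{theorem}

\begin{proof}
By \eqref{entry} and \eqref{knotrule}, the $\ell$-th entry of
$(\zeta\,\bL(0)-\bL(1))\bw$ is
\[
\sum_{j=1}^M\gamma_j\,q_{\Gamma,\ell}(z_j)\,(\zeta-z_j)\,d_{\bw}(z_j).
\]
Since $|\Gamma|\ge M$, the argument for \eqref{kernel} shows that all entries vanish if
and only if $p$ divides $(\zeta-z)\,d_{\bw}$. For $\bw\ne\mathbf 0$ this polynomial is
nonzero and of degree at most $M$, so the condition says that it is a nonzero constant
multiple of $p$.
\end{proof}

\section{An Example}

\begin{example}
Let $N=3$ and $f(t)=2^t+1$. Then $M=2$, $M_1=1$, and the knot $z_2=1=x_0$ lies on the
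grid. The samples are $2,3,5,9,17,33$, and
\[
p(z)=(z-2)(z-1),\qquad r(z)=\frac{63}{2-z},\qquad g_0=69=r(1)+6,
\]
in agreement with \eqref{dft}. With $\rho\coloneqq x_1=\mathrm e^{\pi\mathrm i/3}$,
formula \eqref{weights} gives
\begin{align*}
S&=\{0,2,4\}: & q_S(z)&=z^3-1, & \bw&=\tfrac13\,(0,\ 5\rho-1,\ 4-5\rho)^T,\\
S&=\{1,3,5\}: & q_S(z)&=z^3+1, & \bw&=\tfrac13\,(\rho-2,\ 6,\ -1-\rho)^T.
\end{align*}
In the first case the knot $1$ shows up as a zero weight. In the second case both
barycentric sums vanish at $1$. In both cases $d_{\bw}(z)=(z-2)(z-1)$ and
$b_{\bw}(z)=-63\,(z-1)$. The two situations that are distinguished in
\cite[Section~3.4]{DPP} thus come from the same pair of polynomials.
\end{example}

\section{Conclusions}

The samples of an exponential sum define one functional on polynomials, which can be
evaluated on the grid or at the knots. The first evaluation produces the Loewner
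matrices and their Hankel factorization for arbitrary data. For exact data with $M<N$,
the second identifies the kernel at step $M+1$ with the Prony polynomial and proves
termination, whether or not knots lie on the grid. Like the theorems of \cite{DPP},
these results concern exact arithmetic and hold for every choice of the index sets.
They make no statement about the numerical stability gained by the greedy choice.

\end{document}
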